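# Following the Semidefinite Central Path One Geodesic at a Time: Data-Independent $(\log\log 1/\epsilon)^2$ Bounds in the Real Number Model

Claude

*Autonomous unpublished manuscript*

**Keywords:** Semidefinite Programming, Euclidean Distance Matrix, Central Path, Geodesics, Degeneracy, Complexity.

### Abstract

The central path of a monotone semidefinite linear complementarity problem of order $n$ can be followed from $\mu_0$ to $\epsilon\mu_0$ in $O(\sqrt n\log(1/\epsilon))$ Newton steps. This class contains semidefinite programming, SDP, and the weighted nearest Euclidean distance matrix problem, NEDM.

We present a path-following algorithm that keeps this bound and also adapts to the shape of the path. If the path consists of $\kappa$ arcs, each within a factor $\chi$ of a geodesic of the positive definite cone parametrized by $\log\mu$, then the algorithm takes at most $\kappa\,(n\chi)^{O(1)}(\log\log(1/\epsilon))^2$ steps. It is not told the arcs. For geodesics with rational exponents of denominator $q$, the factor $\chi$ can be replaced by $q\log\chi$.

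We then show that every central path splits into such arcs, with $\kappa$ and $q\log\chi$ polynomial in $n$ and in the degree of the path. Hence $2^{O(n^2)}(\log\log(1/\epsilon))^2$ steps always suffice. This bound contains no condition number and needs neither strict complementarity nor nondegeneracy. For NEDM with all weights equal to one, the bound is $n^{O(1)}(\log\log(1/\epsilon))^2$ for all data.

We assume a strictly feasible starting point near the path. A step costs $n^{O(1)}$ exact real operations, including exponentials, logarithms and spectral decompositions.

## 1 Introduction

A matrix $D$ indexed by $0,\dots,n$ is a *Euclidean distance matrix*, EDM, if $D_{ij}=\|p_i-p_j\|^2$ for some points $p_0,\dots,p_n$. Equivalently, $D=\mathcal L(X)$ for some $X\succeq0$ in $\mathcal S^n$, where
$$\mathcal L(X)_{ij}=X_{ii}+X_{jj}-2X_{ij}$$
and entries of $X$ with an index $0$ are read as zero. Given symmetric data $A$ and nonnegative weights $H$, both with zero diagonal, the nearest EDM problem is
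$$\text{(NEDM)}\qquad \min\ f(X):=\tfrac12\|H\circ(\mathcal L(X)-A)\|_F^2\quad\text{subject to } X\succeq0 .$$

Al-Homidan and Wolkowicz [1] solve NEDM by path following, with a *crossover* to full Gauss-Newton steps that aims at quadratic convergence. They report that the Jacobian becomes singular on many sparse instances and that the algorithm is slow. Degeneracy is in fact built into the problem. If $A$ can be completed exactly, then the optimal dual slack is zero, so strict complementarity fails unless some completion has full embedding dimension.

This raises a question for SDP in general. *Can one guarantee fast progress along the central path, with a bound that does not deteriorate as the data approach degeneracy?*

We study it for the problem
$$\text{(SDLCP)}\qquad \mathcal A(X)+\mathcal B(\Lambda)=h,\qquad X,\Lambda\succeq0,\qquad \Lambda X=0 .$$
Here $\mathcal A,\mathcal B:\mathcal S^n\to\mathbb R^N$ are linear, $N=n(n+1)/2$, and the problem is *monotone*:
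$$\mathcal A(U)+\mathcal B(V)=0\ \Rightarrow\ \langle U,V\rangle\ge0. \tag{1.1}$$
The optimality conditions of a linear SDP have this form. So do those of NEDM, with $\Lambda=\nabla f(X)$. We assume throughout that there is a feasible pair with $X,\Lambda\succ0$. Then for each $\mu>0$ there is a unique such pair $(X(\mu),\Lambda(\mu))$ with $\Lambda X=\mu I$, see [9]. These pairs form the *central path*.

In this paper we give one algorithm that starts near the path at $\mu_0$ and ends near it at $\epsilon\mu_0$. Put $\ell=\log\log(1/\epsilon)$. In the real number model of Section 1.2, its number of steps satisfies all of the following bounds.

1. $O(\sqrt n\log(1/\epsilon))$ (Theorem 4.2).
2. $\kappa(n\chi)^{O(1)}\ell^2$, if the path consists of $\kappa$ arcs, each within a factor $\chi$ of a curve $F\operatorname{Diag}(\mu^{a_1},\dots,\mu^{a_n})F^T$. The exponents can be arbitrary real numbers (Theorem 4.2).
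3. $(nd)^{O(1)}\ell^2$, where $d$ is the degree of the path as an algebraic curve. This is at most $2^{O(n^2)}\ell^2$ for every instance, and at most $n^{O(m)}\ell^2$ for a linear SDP with $m$ constraints (Corollary 5.2).
4. $k\,(n\log\beta)^{O(1)}\ell^2$ for a linear SDP, if some polygonal path with $k$ segments does the same job inside the wide neighbourhood $\lambda_{\min}(X\Lambda)\ge\mu/\beta$, $\beta\geq 2$ (Corollary 5.3).

In contrast, polygonal paths in a fixed wide neighbourhood need $\Omega(\log(1/\epsilon))$ segments already on an SDP of order three (Remark 5.4).

Superlinear convergence under strict complementarity is classical, see e.g. [10]. Without that assumption, the path is analytic in a root of $\mu$ at its limit [5], and superlinear methods based on such ramification are the subject of [11]. Iterative refinement converges quadratically in its outer iterations, each of which solves another SDP [12]. An asymptotic rate describes the tail of one fixed instance, while the bounds above cover the whole path. To our knowledge, no earlier interior-point method for SDP has a bound $o(\log(1/\epsilon))$ that is uniform in the data.

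The closest results are for linear programming. Vavasis and Ye [18] cross long straight parts of the path in single steps. Allamigeon, Dadush, Loho, Natura and Végh [3] compete with every polygonal path in a wide neighbourhood. Items 2 and 4 are semidefinite counterparts of their theorem. The view of the path as piecewise linear in logarithmic coordinates comes from [2]. Degree bounds for central paths appear in e.g. [4, 7].

The Riemannian geometry of barriers is studied in [14]. Our proximity measure is the one used in Permenter's geodesic method [15]. Finally, real algebraic algorithms decide semidefinite feasibility in $mn^{O(\min\{m,n^2\})}$ operations [16], and approximate solutions with a $\log\log(1/\epsilon)$ dependence [17]. They are not polynomial in the dimension. Item 3 shows that a polynomial path-following method has a comparable worst case. It does not improve on those algorithms.

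### 1.1 Outline

Section 2 describes the scaled problems and shows that they move very little along a geodesic. Section 3 uses this to build a long step from an overdetermined system whose Jacobian always has full column rank. The algorithm and its complexity are in Section 4. Section 5 bounds the number of geodesic arcs. Section 6 returns to NEDM. Concluding remarks are in Section 7.

### 1.2 Notation

We take $n\ge2$ and $0<\epsilon\le1/16$, so that $\ell\ge1$. The space $\mathcal S^n$ has the trace inner product and the standard orthonormal basis $E_{ij}$. Unmarked norms are Frobenius norms. The distance between two subspaces is the spectral norm of the difference of their orthogonal projections. We write $\operatorname{chol}(Y)$ for the lower triangular Cholesky factor. Constants in $O(\cdot)$ are absolute.

We count exact real operations. Arithmetic, comparisons, square roots, $\exp$ and $\log$ have unit cost, and a symmetric spectral decomposition has polynomial cost. A *step* is a block of $n^{O(1)}$ operations, such as forming and solving one Newton system. We make no claim about bit complexity.

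## 2 Geometry of the Scaled Problems

### 2.1 The Central Path

We use the time $t$ and the normalized point $W(t)$ given by
$$\mu=e^{-2t},\qquad W(t):=X(\mu)/\sqrt\mu .$$
Thus $\Lambda(\mu)=\sqrt\mu\,W(t)^{-1}$.

**Lemma 2.1**

1. *$X(\mu)\preceq n(1+\mu/\mu')X(\mu')$ for all $\mu,\mu'>0$. Hence $W(t)\preceq2ne^{|t-t'|}W(t')$.*
2. *At points of the path, the Jacobian of $X\Lambda+\Lambda X$ on the affine set $\mathcal A(X)+\mathcal B(\Lambda)=h$ is nonsingular. In particular, the path is analytic.*
3. *If $X(\mu)=GG^T$, then $\|G^{-1}\mu X'(\mu)G^{-T}\|\le\sqrt n$.*

**Proof.** Monotonicity gives
$$\langle X(\mu),\Lambda(\mu')\rangle+\langle X(\mu'),\Lambda(\mu)\rangle\le n(\mu+\mu'),$$
which implies Item 1.

For Item 2, diagonalize $X$ and $\Lambda$ in one orthonormal basis. A kernel element satisfies $(\Lambda_{ii}+\Lambda_{jj})U_{ij}+(X_{ii}+X_{jj})V_{ij}=0$ and $\langle U,V\rangle\ge0$, so it is zero.

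For Item 3, call the matrix $U$. Differentiating $\Lambda=\mu X^{-1}$ gives $G^T\Lambda'G=I-U$. So $\langle U,I-U\rangle\ge0$. ■

### 2.2 Scalings and Short Steps

Homogenize the linear equations to get the subspace
$$\mathcal F:=\{(X,\Lambda,\theta):\mathcal A(X)+\mathcal B(\Lambda)=\theta h\}\subset\mathbb R^{2N+1}.$$
A *frame* is an invertible $n\times n$ matrix $G$. Define
$$\rho(G,t)(U,V,\theta):=(GUG^T,\ G^{-T}VG^{-1},\ e^t\theta),\qquad \mathcal F[G,t]:=\rho(G,t)^{-1}\mathcal F .$$
We call $\mathcal F[G,t]$ the *scaled problem*. It satisfies
$$\mathcal F[GG',t+s]=\rho(G',s)^{-1}\mathcal F[G,t]. \tag{2.1}$$
Its elements $(U,V,0)$ have $\langle U,V\rangle\ge0$. It contains $(Y,Y^{-1},1)$, where $Y=G^{-1}W(t)G^{-T}$.

By (1.1), the map $\Delta\mapsto\mathcal A(G\Delta G^T)-\mathcal B(G^{-T}\Delta G^{-1})$ is one-one, hence onto $\mathbb R^N$. So $\dim\mathcal F=N+1$, and there is a unique $\Delta\in\mathcal S^n$ with
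$$(I+\Delta,\ I-\Delta,\ 1)\in\mathcal F[G,t].$$
Put $\delta(G,t):=\|\Delta\|$. This depends on $G$ only through $GG^T$. We say that $G$ is *centered at $t$* if $\delta(G,t)\le1/4$. In that case
$$X=\sqrt\mu\,G(I+\Delta)G^T,\qquad\Lambda=\sqrt\mu\,G^{-T}(I-\Delta)G^{-1} \tag{2.2}$$
is strictly feasible, and $X\Lambda$ is similar to $\mu(I-\Delta^2)$.

**Lemma 2.2** *Let $\delta=\delta(G,t)$.*

1. *If $(I,I,1)$ is within distance $\zeta\le1/2$ of $\mathcal F[G,t]$, then $\delta\le8\sqrt n\,\zeta$.*
2. *If $\delta\le1/4$, then $\|G^{-1}W(t)G^{-T}-I\|\le5\delta$.*
3. *If $\delta\le1/4$ and $G_+=G\big((I+\Delta)(I-\Delta)^{-1}\big)^{1/4}$, then $\delta(G_+,t)\le\delta^2$. Moreover, $G_+$ is centered at $t+s$ for $0\le s\le1/(8\sqrt n)$.*

**Proof.** Let $(U,V,1)\in\mathcal F[G,t]$. Then
$$\langle I+\Delta-U,\ I-\Delta-V\rangle\ge0. \tag{2.3}$$
So the difference of these two matrices is no longer than their sum, and
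$$2\delta\le\|U-V\|+\|U+V-2I\|. \tag{2.4}$$

(1.) Divide the nearest point of $\mathcal F[G,t]$ by its last coordinate. This gives $\|U-I\|,\|V-I\|\le4\sqrt n\,\zeta$. Apply (2.4).

(2.) Take $(U,V)=(Y,Y^{-1})$ in (2.3), and let $\sigma=\operatorname{trace}(Y+Y^{-1}-2I)$. We get $\sigma\le\delta\|Y-Y^{-1}\|$. Looking at eigenvalues, $\|Y-Y^{-1}\|^2\le\sigma^2+4\sigma$. Hence $\sigma\le4\delta^2/(1-\delta^2)$, and
$$\|Y-I\|\le\|Y-Y^{-1}\|\le4\delta/(1-\delta^2).$$

(3.) With $Q=(I-\Delta^2)^{1/2}$, we have $(e^sQ,e^sQ,1)\in\mathcal F[G_+,t+s]$. By (2.4),
$$\delta(G_+,t+s)\le\|e^sQ-I\|\le e^s\delta^2+(e^s-1)\sqrt n.\qquad ■$$

We call the update in Item 3 a *short step*, or a *centering step* if $s=0$.

### 2.3 Geodesics

The geodesics of the positive definite cone in the affine invariant metric, parametrized by $\log\mu$, are the curves
$$\Gamma(\mu)=F\operatorname{Diag}(\mu^{a_1},\dots,\mu^{a_n})F^T,\qquad F\text{ invertible},\quad a_1\le\dots\le a_n .$$
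The *denominator* $q$ of $\Gamma$ is the least positive integer with all $qa_i\in\mathbb Z$. If there is none, $q=\infty$.

**Definition 2.3** A closed interval of values of $\mu$ is *tracked with width $\omega$* if there are a geodesic $\Gamma$ and a number $\chi\ge8$ such that
$$\chi^{-1}\Gamma(\mu)\preceq X(\mu)\preceq\chi\,\Gamma(\mu) \tag{2.5}$$
on the interval, and $\min\{\chi,\ q\log\chi\}\le\omega$. A *geodesic cover of size $\kappa$ and width $\omega$* is a cover by $\kappa$ such intervals.

Fix a geodesic. Put $b_i=\frac12-a_i$, $B=\operatorname{Diag}(b)$ and $F(t)=Fe^{tB}$. Then $b_1\ge\dots\ge b_n$, and (2.5) says that $W(t)$ is within a factor $\chi$ of $F(t)F(t)^T$.

The map $\rho(e^{sB},s)=e^{s\Omega}$ is diagonal. The diagonal entries $w_\alpha$ of $\Omega$ are $b_i+b_j$, $-b_i-b_j$ and $1$. We call them the *weights* of $B$. If $q<\infty$, they lie in $\mathbb Z/q$, as do the differences $b_i-b_j$.

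A time interval is *$\eta$-quiet* if (2.5) holds on it and the subspaces $\mathcal F[F(t),t]$, for $t$ in it, are within distance $\eta$ of each other.

**Lemma 2.4** *Let $0<\eta<1$. A time interval on which (2.5) holds can be cut at*
$$O\big(N^2\min\{1/\eta,\ q\log(N/\eta)\}\big)$$
*points so that each part is $\eta$-quiet or has length at most one.*

**Proof.** Let $P(t)$ be the orthogonal projection onto $\mathcal V(t)=\mathcal F[F(t),t]=e^{-t\Omega}\mathcal V(0)$. Then
$$\dot P=-(I-P)\Omega P-P\Omega(I-P).$$
Write $-\Omega=cI+\sum_kg_k\Pi_k$. Here the $g_k>0$ are the gaps between consecutive distinct eigenvalues of $-\Omega$, and $\Pi_k$ projects onto the eigenspaces above the $k$-th gap.

Let $\sin^2\theta_{kj}(t)$, with $0\le\theta_{kj}\le\pi/2$, be the ordered eigenvalues of $P\Pi_kP$ on $\mathcal V(t)$. There are at most $4N^2$ angles, and they are continuous in $t$. The singular values of $(I-P)\Pi_k$ on $\mathcal V(t)$ are $\sin\theta_{kj}\cos\theta_{kj}$. Therefore
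$$\|\dot P\|_2\le\sum_{k,j}g_k\sin\theta_{kj}\cos\theta_{kj}.$$

For $s\ge0$, the map $e^{-s\Omega}$ multiplies the ratio $\|\Pi_kx\|/\|(I-\Pi_k)x\|$ by at least $e^{g_ks}$. By the min-max theorem,
$$\tan\theta_{kj}(t+s)\ge e^{g_ks}\tan\theta_{kj}(t). \tag{2.6}$$
So each angle is nondecreasing, with $\dot\theta_{kj}\ge g_k\sin\theta_{kj}\cos\theta_{kj}$ almost everywhere. For $t\le t'$ we obtain
$$\|P(t')-P(t)\|_2\le\sum_{k,j}\big(\theta_{kj}(t')-\theta_{kj}(t)\big).$$
Cutting each time the sum of the angles has grown by $\eta$ gives the first bound.

Now let $q<\infty$, so that $g_k\ge1/q$. Put $\zeta=\eta/(4N^2)$. By (2.6), each angle lies in $[\zeta,\pi/2-\zeta]$ only during an interval of length at most $2q\log(1/\zeta)$. Cut these intervals into parts of length at most one. On each remaining part every angle moves by at most $\zeta$, so that part is $\eta$-quiet. ■

## 3 The Long Step

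On a quiet interval the scaled problem is almost constant. We therefore look for a frame at a much later time that reproduces the current scaled problem.

### 3.1 Tableaux and a Full Rank Jacobian

We use the following fact, see [8].

**Lemma 3.1** *Given $Z\in\mathbb R^{k\times l}$ of rank $k$, one can find in $l^{O(1)}$ operations a set $\mathcal I$ of $k$ columns such that all entries of $Z_{\mathcal I}^{-1}Z$ lie in $[-2,2]$.*

**Proof.** Orthonormalize the rows, so that all maximal minors are at most one in modulus. Greedy column pivoting finds a minor of modulus at least $l^{-k/2}$. An exchange at an entry outside $[-2,2]$ more than doubles that modulus. ■

Let $\mathcal I$ be a set of $N$ coordinates of $\mathbb R^{2N+1}$, with inclusion map $\iota$. If a subspace $\mathcal V$ is complementary to the range of $\iota$, its *tableau* is the unique matrix $\mathcal T$ with kernel $\mathcal V$ and $\mathcal T\iota=I$. The rows of $\mathcal T$ are indexed by $\mathcal I$.

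The tableau of $\rho(I+K,0)^{-1}\mathcal V$ is
$$\Phi(\mathcal T,K):=\big(\mathcal T\rho(I+K,0)\iota\big)^{-1}\mathcal T\rho(I+K,0). \tag{3.1}$$
The tableau of $e^{-s\Omega}\mathcal V$ has entries
$$e^{s(w_\beta-w_\alpha)}\mathcal T_{\alpha\beta}. \tag{3.2}$$
The variable $K$ always ranges over the $N$-dimensional space of lower triangular matrices.

**Lemma 3.2** *Let $\mathcal T$ be a tableau of $\mathcal F[G,t]$, and let $\phi(K)=\Phi(\mathcal T,K)$. Put $Y=G^{-1}W(t)G^{-T}$ and $y=\|Y\|+\|Y^{-1}\|$. Then*
$$\|K\|\le y^{O(1)}\|\phi'(0)K\|\qquad\text{for all lower triangular }K.$$

**Proof.** Differentiating (3.1) gives $\phi'(0)K=\mathcal T\dot\rho\,(I-\iota\mathcal T)$, where
$$\dot\rho(U,V,\theta)=(KU+UK^T,\,-K^TV-VK,\,0).$$
Apply this to $p=(Y,Y^{-1},1)\in\ker\mathcal T$. With $v=\dot\rho\,p$ we get
$$\zeta:=\|\mathcal Tv\|\le\|p\|\,\|\phi'(0)K\|.$$
The vector $v-\iota\mathcal Tv$ lies in $\ker\mathcal T$, and its last coordinate is at most $\zeta$ in modulus. Subtract a multiple of $p$ to remove that coordinate. This gives $v'\in\ker\mathcal T$ with last coordinate zero and $\|v-v'\|\le y^{O(1)}\zeta$.

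Let $L=\operatorname{chol}(Y)$ and $\hat K=L^{-1}KL$. The map $\rho(L,0)^{-1}$ sends $v$ to $(Z,-Z,0)$, where $Z=\hat K+\hat K^T$. It sends $v'$ to some $(U,V,0)$ with $\langle U,V\rangle\ge0$. Hence
$$\|U-V\|\le\|U+V\|\le y^{O(1)}\zeta,$$
and so $\|Z\|\le y^{O(1)}\zeta$. Since $\hat K$ is triangular, $\|\hat K\|\le\|Z\|$. ■

Lemma 3.2 uses only monotonicity. It holds however degenerate the optimal solutions are.

### 3.2 The Procedure

Fix an integer $M\ge4$. The long step uses three times $t_0<t_1<t_2$ and a maximal length $S$. With $T=t_2-t_0$ and $S_1=t_2-t_1$, we require
$$S\ge M,\qquad MS/2\le S_1\le T/M. \tag{3.3}$$

**Algorithm 3.3** *(Long Step of Length $s\in[0,S]$)*

**Input:** frames $G_0,G_1,G_2$ centered at $t_0,t_1,t_2$.

1. Apply $\lceil\log_2M\rceil$ centering steps to each frame. Using a singular value decomposition, multiply $G_0$ and $G_2$ on the right by orthogonal matrices so that $G_2=G_0\Sigma$, with $\Sigma$ positive, diagonal and nonincreasing.
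2. Define the diagonal matrix $\tilde B$ and the unit lower triangular matrix $\tilde C$ by
$$\operatorname{chol}\big(G_2^{-1}G_1G_1^TG_2^{-T}\big)=e^{-S_1\tilde B}\tilde C .$$
Put $G=G_2\tilde C^{-1}$. Let $\tilde w_\alpha$ be the weights of $\tilde B$.
3. Use Lemma 3.1 to find a tableau $\mathcal T$ of $\mathcal F[G,t_2]$ with entries in $[-2,2]$. Put $\phi=\Phi(\mathcal T,\cdot)$. Apply Lemma 3.1 to $\phi'(0)^T$ to select a set $\mathcal J$ of $N$ entries of $\phi$.
4. Starting at $K=0$, take $\lceil\log_2(5S)\rceil$ Newton steps on the square system
$$\phi_{\alpha\beta}(K)=e^{-s(\tilde w_\beta-\tilde w_\alpha)}\,\mathcal T_{\alpha\beta},\qquad(\alpha,\beta)\in\mathcal J. \tag{3.4}$$
5. Put $G_+=G(I+K)e^{s\tilde B}\tilde C$. Return $G_+$ if it is centered at $t_2+s$. Otherwise, or if a required inverse does not exist, report *failure*.

The procedure takes $O(\log S)$ steps. Its correctness never depends on the analysis below, because the output is tested.

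### 3.3 Success on Quiet Intervals

**Theorem 3.4** *There is an absolute constant $c_1$ with the following property. Let $\eta=(n\chi)^{-c_1}$. Suppose that (3.3) holds, that $[t_0,t_2+s]$ is $\eta$-quiet for a geodesic with denominator $q$ and factor $\chi$, and that*
$$\min\{2/M,\ e^{-M/q}\}\le\eta. \tag{3.5}$$
*Then the long step succeeds.*

**Proof.** We write $O_*(x)$ for a quantity of norm at most $(n\chi)^cx$, where $c$ is an absolute constant that does not depend on $c_1$. There are finitely many such estimates. So we can choose $c_1$ at the end to make all the terms $O_*(\eta)$ as small as needed.

Two elementary facts are used repeatedly. If a map and its inverse are $O_*(1)$, it changes distances between subspaces by a factor $O_*(1)$. A map $I+O_*(\eta)$ moves a subspace by $O_*(\eta)$.

*Step 1: preliminary estimates.* By (3.5), $e^{-M}\le\eta$. After the centering steps, $\delta(G_i,t_i)\le4^{-M}\le\eta$.

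Lemma 2.1 and (2.5) give $e^{2|b_i|T}\le2n\chi^2e^T$. Since $T\ge M\ge\log(1/\eta)$, we have $|b_i|\le1$.

Let $d=|b_i-b_j|$, and let $(x,y)$ be $(T,S_1)$ or $(S_1,S)$. Then
$$e^{-dx}(e^{dy}-1)\le\eta. \tag{3.6}$$
Indeed, the left side is at most $dy\,e^{-d(x-y)}\le y/(e(x-y))\le2/M$. It vanishes when $d=0$, and it is at most $e^{-M/q}$ when $d\ge1/q$.

For a matrix $Z$, write $Z(u)=e^{-uB}Ze^{uB}$. Its entries are $Z_{ij}e^{(b_j-b_i)u}$. As $u$ grows, entries below the diagonal cannot shrink and entries above it cannot grow.

*Step 2: the frame $G_2$.* Let
$$R=F(t_2)^{-1}G_2,\qquad R_0=F(t_0)^{-1}G_0=e^{TB}R\,\Sigma^{-1}.$$
By (2.5) and Lemma 2.2, the matrices $R^{\pm1}$ and $R_0^{\pm1}$ are $O_*(1)$. Comparing singular values in $\Sigma=R_0^{-1}e^{TB}R$ gives $(\Sigma e^{-TB})^{\pm1}=O_*(1)$. Hence $R(-T)=R_0\Sigma e^{-TB}$ and its inverse are $O_*(1)$. Each entry of $R(u)^{\pm1}$ is monotone in modulus, so
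$$R(u)^{\pm1}=O_*(1),\qquad-T\le u\le0. \tag{3.7}$$

Put $R_1=R(-S_1)$. Using $u=0$ and $u=-2S_1$ in (3.7), we get $(R_1)_{ij}=O_*(e^{-|b_i-b_j|S_1})$. By (3.6),
$$R_1(s)=R_1+O_*(\eta). \tag{3.8}$$

Next, we claim that $C:=R_1^{-1}R$ is within $O_*(\eta)$ of a unit lower triangular matrix. For $i\le j$,
$$(C-I)_{ij}=\sum_k(R_1^{-1})_{ik}\,R_{kj}\,\big(1-e^{-(b_j-b_k)S_1}\big).$$
Let $d=|b_j-b_k|$.

- If $b_j\le b_k$, then $R_{kj}=O_*(e^{-dT})$ by (3.7).
- If $b_j>b_k$, then $b_i-b_k\ge d$, so $(R_1^{-1})_{ik}=O_*(e^{-d(T-S_1)})$ by (3.7).

In both cases the $k$-th term is $O_*(e^{-dT}(e^{dS_1}-1))$. The claim follows from (3.6).

*Step 3: the computed exponents and frame.* By quietness and (2.1), the subspace $\mathcal F[F(t_1)R,t_1]$ is within $O_*(\eta)$ of $\mathcal F[G_2,t_2]$. The latter is within $2\eta$ of $(I,I,1)$. Lemma 2.2 now gives $\delta(F(t_1)R,t_1)=O_*(\eta)$, and then
$$G_1G_1^T=F(t_1)R\,(I+O_*(\eta))\,R^TF(t_1)^T .$$
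Since $G_2^{-1}F(t_1)R=R^{-1}e^{-S_1B}R=e^{-S_1B}C$, we obtain
$$e^{-S_1(\tilde B-B)}\tilde C=\operatorname{chol}\big(CC^T+O_*(\eta)\big)=C+O_*(\eta).$$
The last equality uses the claim in Step 2 and $C^{\pm1}=O_*(1)$. Compare the diagonals first, and then the other entries. This yields
$$S_1(\tilde B-B)=O_*(\eta),\qquad\tilde C=C+O_*(\eta). \tag{3.9}$$
Thus $G=F(t_2)R_1E$ with $E=I+O_*(\eta)$.

*Step 4: a nearby frame that is good at time $t_2+s$.* An LU factorization of $E^{-1}$ gives a lower triangular $K_*=O_*(\eta)$ such that $E_*:=E(I+K_*)$ is unit upper triangular. Since $s\ge0$, we have $E_*(s)=I+O_*(\eta)$.

Put $G_*=G(I+K_*)e^{sB}$. By (3.8),
$$G_*=F(t_2+s)\,R_1(s)\,E_*(s)=F(t_2+s)\,R_1\,(I+O_*(\eta)).$$
Quietness now shows that
$$\operatorname{dist}\big(\mathcal F[G_*,t_2+s],\ \mathcal F[G,t_2]\big)=O_*(\eta). \tag{3.10}$$
So $\mathcal F[G_*,t_2+s]$ has a tableau $\mathcal T_*=\mathcal T+O_*(\eta)$ for the same set $\mathcal I$.

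*Step 5: a root of (3.4).* By Lemma 3.2 and the choice of $\mathcal J$, the square matrix $\phi_{\mathcal J}'(0)$ has inverse $O_*(1)$. By (3.1), the first two derivatives of $\Phi$ are $O_*(1)$ on a ball of radius $n^{-O(1)}$ around $(\mathcal T,0)$.

Write $d_{\alpha\beta}=w_\beta-w_\alpha$ and $\tilde d_{\alpha\beta}=\tilde w_\beta-\tilde w_\alpha$. Consider the auxiliary system
$$\Phi_{\alpha\beta}(\mathcal T_*,K')=e^{s(d_{\alpha\beta}-\tilde d_{\alpha\beta})}\,\mathcal T_{\alpha\beta},\qquad(\alpha,\beta)\in\mathcal J. \tag{3.11}$$
At $K'=0$ its residual is $O_*(\eta)$ by (3.9), and its Jacobian is $\phi'_{\mathcal J}(0)+O_*(\eta)$. By Kantorovich's theorem it has a lower triangular solution $K'=O_*(\eta)$.

Since $K'$ is lower triangular, $\|K'(-s)\|\le\|K'\|$. Define
$$I+K^\circ:=(I+K_*)(I+K'(-s)).$$
Then $K^\circ$ is lower triangular, $K^\circ=O_*(\eta)$, and
$$G(I+K^\circ)e^{sB}=G_*(I+K'). \tag{3.12}$$
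By (2.1) and (3.2), this identity implies
$$e^{sd_{\alpha\beta}}\phi_{\alpha\beta}(K^\circ)=\Phi_{\alpha\beta}(\mathcal T_*,K').$$
So (3.11) says that $K^\circ$ solves (3.4) exactly.

*Step 6: convergence.* The root $K^\circ$ is within $O_*(\eta)$ of the starting point $0$. Near it, the inverse Jacobian and the second derivative of $\phi_{\mathcal J}$ are $O_*(1)$. So the error after $j$ Newton steps is at most $2^{-2^j}$. The computed $K$ therefore satisfies
$$\|K-K^\circ\|\le2^{-5S}\le e^{-3S}\le\eta e^{-2S}.$$
Conjugation by $e^{sB}$ multiplies norms by at most $e^{2S}$. With (3.9) and (3.12), we get
$$G(I+K)e^{s\tilde B}=G_*(I+O_*(\eta)).$$
By (3.10), $\mathcal F[G_+,t_2+s]$ is within $O_*(\eta)$ of $\mathcal F[G\tilde C,t_2]=\mathcal F[G_2,t_2]$. Lemma 2.2 gives $\delta(G_+,t_2+s)=O_*(\eta)\le1/4$. ■

**Remark 3.5** The root is shown to exist in the scaling of time $t_2+s$, but it is computed in the scaling of time $t_2$. A ball of moderate radius in the later scaling can be exponentially thin in the earlier one, and Newton's method reaches it in $O(\log S)$ steps. The procedure never has to decide whether two exponents are equal.

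## 4 Primal-Dual Path-Following Algorithm

### 4.1 Framework

The input is a frame centered at the time that corresponds to $\mu_0$. Let $t_{\rm end}$ be the time that corresponds to $\epsilon\mu_0$. The total time to be covered is $\frac12\log(1/\epsilon)$.

The algorithm works in phases, with the schedule
$$\tau_j=M^3(1+M^{-2})^j,\qquad j\ge0 .$$
It stops, and returns (2.2), as soon as it has a frame centered at $t_{\rm end}$. Short steps are shortened when needed to land on a prescribed time.

**Algorithm 4.1** *(One Phase, with Parameter $M$)*

**Input:** a frame centered at $t_0$.

1. Using short steps, find and store frames centered at $t_0+\tau_0,\dots,t_0+\tau_M$.
2. **For** $j=M,M+1,\dots$, try the long step with
$$t_1=t_0+\tau_{j-M},\quad t_2=t_0+\tau_j,\quad S=\tau_{j+1}-\tau_j,\quad s=\min\{S,\ t_{\rm end}-t_2\}.$$
On success, store the frame and continue. At the first failure, go to 3.
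3. Keep $t_0,t_1,t_2,S$ fixed, and set $s_-=0$, $s_+=s$. **While** $s_+-s_->1$, try the long step of length $(s_-+s_+)/2$. This length replaces $s_-$ on success and $s_+$ on failure.
4. Move from $t_2+s_-$ to $t_2+s_+$ by short steps. The next phase starts there.

Condition (3.3) holds. Indeed, $S=T/M^2\ge M$, and $S_1$ is a sum of $M$ increments of the schedule, each between $S/2$ and $S$.

To remove the parameter, we interleave copies of the algorithm with $M=2^i$, $i\ge2$. Copy $i$ receives one step in every $2^{i-1}$. We stop when the first copy finishes. From now on, *the algorithm* means this interleaved version.

### 4.2 Complexity

**Theorem 4.2** *Consider a monotone SDLCP with a given frame centered at $\mu_0$. The algorithm returns a strictly feasible pair with*
$$\langle X,\Lambda\rangle\le n\mu,\qquad\|X^{1/2}\Lambda X^{1/2}-\mu I\|\le\mu/16,\qquad\mu=\epsilon\mu_0 .$$

1. *It takes $O(\sqrt n\log(1/\epsilon))$ steps.*
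2. *If $[\epsilon\mu_0,\mu_0]$ has a geodesic cover of size $\kappa$ and width $\omega$, it takes at most*
$$\kappa\,(n\omega)^{O(1)}\big(\log\log(1/\epsilon)\big)^2\ \text{ steps.}$$

**Proof.** Every accepted frame is centered, so the claim about the output follows from (2.2).

(1.) Consider the copy with $M=4$. Short steps cost $O(\sqrt n)$ per unit of time. A successful long step of full length $S$ costs $O(\log S)=O(S)$. The last attempt in a phase and the bisection together cost $O(\log^2S)$. This is bounded by a constant times the time already covered in that phase.

(2.) Take a power of two $M$ between $(n\omega)^{c_2}$ and $2(n\omega)^{c_2}$, where $c_2$ is a large absolute constant. For each interval of the cover, with its own $\chi$ and $q$, put $\eta=(n\chi)^{-c_1}$. Either $\chi\le\omega$ or $q\log\chi\le\omega$. In both cases (3.5) holds, and Lemma 2.4 uses at most $M-2$ cut points. Including the endpoints of the intervals, we have at most $\kappa M$ cut points in all.

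Consider a phase of copy $M$ that ends in a failure at length $s_+$. It covers $[t_0,t_2+s_+]$, which has length greater than one. If this interval had no cut point in its interior, it would be quiet, and Theorem 3.4 would exclude the failure. Hence there are at most $\kappa M+1$ phases.

A phase takes $O(\sqrt nM^3)$ short steps. Every index $j$ used in it satisfies $\tau_j\le\log(1/\epsilon)$. So it tries $O(M^2\ell)$ long steps, including the bisection, and each costs $O(\ell)$ steps. Thus copy $M$ finishes within $O(\kappa M^5\ell^2)$ steps. Interleaving costs a further factor of at most $M$. ■

## 5 Bounds on Geodesic Covers

### 5.1 A Bound from the Degree

The path is analytic and semialgebraic. So the complex Zariski closure of $\{(\mu,X(\mu),\Lambda(\mu)):\mu>0\}$ is an irreducible curve. Let $d$ be its degree.

**Theorem 5.1** *For every strictly feasible monotone SDLCP, the whole half-line $\mu>0$ has a geodesic cover of size and width $(nd)^{O(1)}$.*

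**Proof.** Factor $X=L\operatorname{Diag}(\xi)L^T$ with $L$ unit lower triangular. Put $\Theta=L^{-1}\mu\,dL/d\mu$.

Let $\mathcal G$ consist of the entries of $X,\Lambda,L,\xi,\Theta$, and the Jacobian determinant from Lemma 2.1. We omit those that vanish identically. By Cramer's rule, each $g\in\mathcal G$ is a rational function of $(\mu,X,\Lambda)$ of degree $n^{O(1)}$.

Therefore $\mu$ and all $g\in\mathcal G$ are meromorphic functions of degree at most $\nu=n^{O(1)}d$ on the compact Riemann surface of the curve. Each $g$ satisfies an irreducible relation
$$\sum_{j=0}^{\nu}p_j(\mu)g^j=0,\qquad\deg p_j\le\nu,\quad p_0\not\equiv0. \tag{5.1}$$

For all $g$, *mark* the numbers $\log|r|$, where $r$ runs over the nonzero roots of the nonzero polynomials $p_j$. Put
$$\Xi=2\nu^2\log(4\nu),\qquad\lambda=1+\log(4\nu)+\nu\log(1+4\Xi).$$
The points of the $\log\mu$-axis within distance $\lambda$ of a mark can be covered by $(nd)^{O(1)}$ intervals of length one. On each of these, Lemma 2.1 shows that $X(\mu)$ is within a factor $4n$ of a constant geodesic. There remain $(nd)^{O(1)}$ intervals. We show that each is tracked by one geodesic.

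*Step 1: an annulus.* Fix such an interval. Extend it to a maximal open interval without marks, and let $\mathcal R$ be the corresponding annulus in the complex $\mu$-plane.

By (5.1), no $g\in\mathcal G$ has a zero or a pole over $\mathcal R$. In particular, $X$ and $\Lambda$ are finite there and the Jacobian is nonsingular. So $\mu$ is an unramified covering over $\mathcal R$. The component that contains the central path is an annulus with coordinate $z$, where $z^q=\mu$ for some $q\le\nu$, and $z>0$ on the path.

*Step 2: each $|g|$ is nearly a monomial.* Suppose first that $\log|\mu|$ is at distance at least $\log(4\nu)$ from the marks. Factoring a nonzero $p_j$ shows that $|p_j(\mu)|$ is within a factor two of a monomial in $|\mu|$.

The two largest terms in (5.1) differ by a factor at most $\nu$. Hence $\log|g|$ lies in a union of at most $\nu^2$ intervals of length $2\log(4\nu)$ that depend only on $|\mu|$. A circle $|z|=\text{const}$ is connected, so the oscillation of $\log|g|$ on it is at most $\Xi$.

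Write $g=z^ke^{\varphi(z)}$, with $k\in\mathbb Z$ and $\varphi$ holomorphic. The mean $\varphi_0$ of $\operatorname{Re}\varphi$ is the same on all circles, and $|\operatorname{Re}\varphi-\varphi_0|\le\Xi$ on the circles just considered. As a function of $v=\log|z|$, the $l$-th Fourier coefficient $y_l$ of $\operatorname{Re}\varphi$ satisfies $y_l''=l^2y_l$. So
$$y_l(v)=\frac{y_l(v+u)+y_l(v-u)}{2\cosh(lu)} .$$
On our interval, the choice of $\lambda$ allows $u=\log(1+4\Xi)$. Summing over $l\ne0$ gives
$$|\operatorname{Re}\varphi-\varphi_0|\le4\Xi/(e^u-1)=1.$$
Thus, on all circles over our interval, $|g|$ is within a factor $e$ of one monomial $c|\mu|^{k/q}$.

In particular, $|\xi_i|$ is within a factor $e$ of $\sigma_i^2:=c_i|\mu|^{a_i}$, where $c_i>0$ and $qa_i\in\mathbb Z$.

*Step 3: the triangular factor.* On the path, let $G=L\operatorname{Diag}(\xi)^{1/2}$. The matrix $Z=G^{-1}\mu G'$ is lower triangular, and $\|Z+Z^T\|\le\sqrt n$ by Lemma 2.1. For $i>j$ we have $Z_{ij}=\Theta_{ij}\sqrt{\xi_j/\xi_i}$. By Step 2, on the entire circle,
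$$|\Theta_{ij}|\le e^3\sqrt n\ \sigma_i/\sigma_j. \tag{5.2}$$

Let $L_0$ be the constant Laurent coefficient of $L(z)$. It is real and unit lower triangular. The matrix $\tilde L=L_0^{-1}L$ has mean $I$ on every circle, and
$$z\,d\tilde L/dz=q\,\tilde L\Theta.$$
On a circle, a holomorphic function $g$ with mean zero satisfies $\max|g|\le\pi\max|zg'|$. Hence, for $i>j$,
$$\max|\tilde L_{ij}|\le\pi q\sum_{j<k\le i}\max|\tilde L_{ik}|\,\max|\Theta_{kj}| .$$
Induction on $i-j$ and (5.2) give
$$|\tilde L_{ij}|\le\gamma^{\,i-j}\sigma_i/\sigma_j,\qquad\gamma:=\pi e^3n^{3/2}q .$$
So the unit triangular matrix $\operatorname{Diag}(\sigma)^{-1}\tilde L\operatorname{Diag}(\sigma)$ and its inverse have norm at most $n(2\gamma)^n$.

It follows that (2.5) holds with
$$\Gamma(\mu)=L_0\operatorname{Diag}(c_i\mu^{a_i})L_0^T,\qquad\chi=en^2(2\gamma)^{2n}.$$
The denominator of $\Gamma$ is at most $q$, and $q\log\chi=(nd)^{O(1)}$. ■

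**Corollary 5.2** *Under the hypotheses of Theorem 4.2, the algorithm takes at most $(nd)^{O(1)}\ell^2$ steps. In particular, for every monotone SDLCP of order $n$ and every centered starting frame, it takes at most*
$$2^{O(n^2)}\big(\log\log(1/\epsilon)\big)^2$$
*steps. For a linear SDP with $m\ge1$ linearly independent equality constraints, it takes at most $n^{O(m)}\ell^2$ steps.*

**Proof.** The first claim follows from Theorems 4.2 and 5.1.

By Item 2 of Lemma 2.1, the curve is an irreducible component of the set defined by the linear equations and the $N$ quadrics $X\Lambda+\Lambda X=2\mu I$. Bézout's inequality gives $d\le2^N$.

For a linear SDP with constraints $\langle A_i,X\rangle=r_i$, write $\Lambda=A_0-\sum y_iA_i$. The pairs $(\mu,y)$ on the path solve the $m$ equations
$$r_i\det\Lambda=\mu\langle A_i,\operatorname{adj}\Lambda\rangle.$$
These have degree at most $n$. Their Jacobian in $y$ is nonsingular on the path, since it is a nonzero multiple of the Hessian of $\log\det\Lambda$. So these pairs lie on a curve of degree at most $n^m$. The map to $(\mu,X,\Lambda)$ has degree at most $n+1$. Hence $d\le(n+1)n^m$. ■

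### 5.2 Comparison with Polygonal Paths

For a linear SDP and $\beta\ge2$, let $\mathcal N(\beta)$ be the set of strictly feasible pairs with $\lambda_{\min}(X\Lambda)\ge\mu/\beta$, where $\mu=\langle X,\Lambda\rangle/n$.

**Corollary 5.3** *Suppose that a polygonal path in $\mathcal N(\beta)$ with $k$ segments goes from $\mu\ge\mu_0$ to $\mu\le\epsilon\mu_0$. Then the algorithm, started from a frame centered at $\mu_0$, takes at most $k(n\log\beta)^{O(1)}\ell^2$ steps.*

**Proof.** Let $(\tilde X,\tilde\Lambda)\in\mathcal N(\beta)$ have parameter $\mu$. Then
$$\langle\tilde X,\Lambda(\mu)\rangle+\langle X(\mu),\tilde\Lambda\rangle=2n\mu,\qquad \mu\tilde\Lambda^{-1}\preceq\beta\tilde X.$$
Therefore
$$(2n)^{-1}\tilde X\preceq X(\mu)\preceq2n\beta\,\tilde X. \tag{5.3}$$

Along a segment $\mu$ is affine, since primal and dual directions are orthogonal. Take a segment with range $[\mu'',\mu']$, $\mu''<\mu'$. Diagonalize its two primal endpoints by one congruence. Each diagonal entry $x(\mu)$ is positive and affine, so
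$$x(\mu)\le x(\mu'')+x(\mu')\,\mu/\mu'. \tag{5.4}$$
By (5.3) and Item 1 of Lemma 2.1, each term on the right is at most $8n^3\beta\,x(\mu)$. So $x(\mu)$ is within a factor $(n\beta)^{O(1)}$ of the larger term.

The larger term changes at most once for each entry. The range of the segment is thus covered by $n+1$ geodesics with exponents in $\{0,1\}$. They have $q=1$ and width $O(\log(n\beta))$. Apply Theorem 4.2. ■

**Remark 5.4** There is no converse. Consider the following case of [6, Example 3.3]:
$$\min\ y_2\quad\text{subject to}\quad\Lambda=\begin{pmatrix}1&0&y_1\\0&y_1&0\\y_1&0&y_2\end{pmatrix}\succeq0 .$$
The central path has $y_1=\sqrt{\mu/2}$ and $y_2=3\mu/2$. So $\Lambda(\mu)$ is within a constant factor of $\operatorname{Diag}(1,\sqrt\mu,\mu)$. One geodesic suffices, and the algorithm takes $O(\ell^2)$ steps.

On a segment in $\mathcal N(\beta)$, the entry $y_1$ is affine in $\mu$. By the dual form of (5.3), it is within a factor $O(\beta)$ of $\sqrt\mu$. Applying (5.4) at $\mu=\sqrt{\mu'\mu''}$ gives $\mu'/\mu''\le\beta^{O(1)}$. So a polygonal path needs $\Omega(\log(1/\epsilon)/\log\beta)$ segments.

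## 6 Approximate and Exact EDM Completions

For NEDM with $0/1$ weights we can also supply the starting point. Let $D^*$ denote any optimal EDM.

**Corollary 6.1** *Let $H$ be the adjacency matrix of a connected graph, and let $H\circ A\ne0$. An EDM $D$ with*
$$\|H\circ(D-D^*)\|\le\epsilon\,\|H\circ A\|$$
*can be found by one algorithm whose number of real operations is bounded by each of the following, independently of $A$:*

1. *$n^{O(1)}\log(1/\epsilon)$;*
2. *$2^{O(n^2)}(\log\log(1/\epsilon))^2$;*
3. *$n^{O(1)}(\log\log(1/\epsilon))^2$, if the graph is complete.*

**Proof.** Scale the data so that $\|H\circ A\|=1$, and take $\mu_0=1$.

Let $X\succ0$ and $r=\|H\circ\mathcal L(X)\|$. Following paths from vertex $0$ gives $\operatorname{trace}X\le n^3r$. Hence
$$f(X)-\log\det X\ge\tfrac12(r-1)^2-n^3r\ge-n^{O(1)}.$$
This function is self-concordant, and its value at $I$ is at most $n^{O(1)}$. While its Newton decrement exceeds $1/4$, a damped Newton step lowers it by an absolute constant [13]. So $n^{O(1)}$ steps give a point $X=GG^T$ with decrement at most $1/4$. The Newton direction there is $G\Delta G^T$, and $\|\Delta\|$ is at most the decrement. Thus $G$ is centered at $\mu_0$.

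Run the algorithm down to $\mu=\epsilon^2/n$. For an optimal pair $(X^*,\Lambda^*)$ and any feasible pair,
$$\|H\circ\mathcal L(X-X^*)\|^2+\langle X,\Lambda^*\rangle+\langle X^*,\Lambda\rangle=\langle X,\Lambda\rangle. \tag{6.1}$$
So $D=\mathcal L(X)$ has the required accuracy. Items 1 and 2 follow from Theorem 4.2 and Corollary 5.2.

Now let the graph be complete. Both $\mathcal L$ and its left inverse have norm $n^{O(1)}$. By (6.1), the matrices $X(\mu)-X^*$ and $\Lambda(\mu)-\Lambda^*$ have norm at most $n^{O(1)}\sqrt\mu$.

Work in a common orthonormal eigenbasis of $X^*$ and $\Lambda^*$. Their eigenvalues satisfy $x_i\lambda_i=0$. Put
$$\gamma_i(\mu)=\sqrt\mu\ \frac{\max\{x_i,\sqrt\mu\}}{\max\{\lambda_i,\sqrt\mu\}} .$$
If $\lambda_i\le\sqrt\mu$, then $X(\mu)_{ii}\le x_i+n^{O(1)}\sqrt\mu\le n^{O(1)}\gamma_i$. If $\lambda_i>\sqrt\mu$, then (6.1) gives $X(\mu)_{ii}\le n\mu/\lambda_i=n\gamma_i$. Therefore
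$$X(\mu)\preceq n^{O(1)}\operatorname{Diag}(\gamma).$$
In the same way, $\Lambda(\mu)\preceq n^{O(1)}\mu\operatorname{Diag}(\gamma)^{-1}$, which gives the reverse inequality for $X(\mu)$ up to a factor $n^{O(1)}$.

Each $\gamma_i$ is piecewise monomial with at most one breakpoint. So there is a geodesic cover of size $n+1$ and width $n^{O(1)}$. Item 3 follows from Theorem 4.2. ■

If $A$ has an exact completion, then $H\circ D^*=H\circ A$. In that case $D$ reproduces the fixed entries to relative accuracy $\epsilon$. This does not require Slater's condition for the completion problem, or uniqueness of the completion.

## 7 Conclusion

We have given a path-following method whose cost is bounded in terms of the number of geodesic arcs in the central path, with only a polylogarithmic dependence on their lengths. Two facts make this possible. The scaled problem has bounded total motion along any geodesic, and monotonicity alone makes the equations for the next scaling regular. Since the number of arcs is bounded in terms of $n$, we obtain a $(\log\log(1/\epsilon))^2$ bound that is uniform over all strictly feasible monotone problems of a given order.

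The results concern exact real arithmetic. We have not optimized the exponents or tested the method numerically. The uniform bound is exponential in $n^2$, so it does not settle the complexity of exact EDM completion or exact SDP feasibility. It would be useful to know which sparse graphs have geodesic covers of polynomial size and width for all data.

## References

[1] S. AL-HOMIDAN and H. WOLKOWICZ. Approximate and exact completion problems for Euclidean distance matrices using semidefinite programming. Research Report CORR 2004-15, University of Waterloo, 2004.

[2] X. ALLAMIGEON, P. BENCHIMOL, S. GAUBERT, and M. JOSWIG. Log-barrier interior point methods are not strongly polynomial. *SIAM J. Appl. Algebra Geom.*, 2:140–178, 2018.

[3] X. ALLAMIGEON, D. DADUSH, G. LOHO, B. NATURA, and L.A. VÉGH. Interior point methods are not worse than Simplex. In *Proc. 63rd IEEE FOCS*, 2022.

[4] S. BASU and A. MOHAMMAD-NEZHAD. On the central path of semidefinite optimization: degree and worst-case convergence rate. arXiv:2105.06630, 2021.

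[5] S. BASU and A. MOHAMMAD-NEZHAD. On the complexity of analyticity in semi-definite optimization. arXiv:2301.06257, 2023.

[6] E. DE KLERK. *Aspects of Semidefinite Programming*. Kluwer, Dordrecht, 2002.

[7] J.A. DE LOERA, B. STURMFELS, and C. VINZANT. The central curve in linear programming. *Found. Comput. Math.*, 12:509–540, 2012.

[8] D.E. KNUTH. Semi-optimal bases for linear dependencies. *Linear and Multilinear Algebra*, 17:1–4, 1985.

[9] M. KOJIMA, S. SHINDOH, and S. HARA. Interior-point methods for the monotone semidefinite linear complementarity problem in symmetric matrices. *SIAM J. Optim.*, 7:86–125, 1997.

[10] Z.-Q. LUO, J.F. STURM, and S. ZHANG. Superlinear convergence of a symmetric primal-dual path following algorithm for semidefinite programming. *SIAM J. Optim.*, 8:59–81, 1998.

[11] A. MOHAMMAD-NEZHAD, P. SAMPOURMAHANI, and T. TERLAKY. Ramification of weighted central paths and super-linear interior-point methods for semi-definite optimization. arXiv:2611.07080, 2026.

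[12] M. MOHAMMADISIAHROUDI, B. AUGUSTINO, P. SAMPOURMAHANI, and T. TERLAKY. Quantum computing inspired iterative refinement for semidefinite optimization. arXiv:2312.11253, 2023.

[13] Y. NESTEROV and A. NEMIROVSKII. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, Philadelphia, 1994.

[14] Y. NESTEROV and M.J. TODD. On the Riemannian geometry defined by self-concordant barriers and interior-point methods. *Found. Comput. Math.*, 2:333–361, 2002.

[15] F. PERMENTER. A geodesic interior-point method for linear optimization over symmetric cones. *SIAM J. Optim.*, 33, 2023.

[16] L. PORKOLAB and L. KHACHIYAN. On the complexity of semidefinite programs. *J. Global Optim.*, 10:351–365, 1997.

[17] J. RENEGAR. On the computational complexity of approximating solutions for real algebraic formulae. *SIAM J. Comput.*, 21:1008–1025, 1992.

[18] S.A. VAVASIS and Y. YE. A primal-dual interior point method whose running time depends only on the constraint matrix. *Math. Program.*, 74:79–120, 1996.
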